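# The Cost of Nuisance Breaks in Testing a Contrast of a High-Dimensional Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a break in one prescribed contrast of a multivariate regression when the other coefficients may also break. The errors are Gaussian with unknown covariance, the number of predictors is fixed, and the response dimension satisfies $p/n\to\gamma\in(0,1)$. For a fixed number of local breaks, Li (2026) detects contrast shifts of squared Mahalanobis size $n^{-1/2}$. We allow $s$ breaks of arbitrary size at unknown dates and find the minimax separation, up to constants, for all $s$ up to a small multiple of $n$. We assume that the information about the contrast within $N$ time blocks has order $nN^{-2H}$ and is evenly spread, with an added leverage condition if $H=1/2$. With $L=\log(e\min\{s,n/s\})$, the rate $n^{-1/2}$ is multiplied by
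$$(s^3L)^H+n^{2H-1}(s^3L)^{1/2},\qquad (s/L)^{3/2},\qquad s^{2H+1/2}$$
for $H<1/2$, $H=1/2$ and $H>1/2$, respectively. The lower bound holds even for known covariance. The matching test keeps its level under nuisance breaks; it uses $s$ and an exhaustive search. For homogeneous designs we locate a threshold at $s\asymp n^{2/3}/(\log n)^{1/3}$. If $s$ is of smaller order, a corrected scan has the same null limit and local power as Li's discretized scan. If $s$ is of larger order, no test has nontrivial worst-case local power.

## 1. Introduction

Tests for structural change often concern only part of a regression coefficient (Andrews, 1993; Bai and Perron, 1998; Qu and Perron, 2007). In a factor model for many portfolios, one may ask whether the exposure to a particular factor has moved. There is then little reason to believe that the other exposures stayed fixed. Their breaks can imitate a change in the exposure of interest, and they can also conceal one.

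We work with the model of Li (2026) and Gaussian errors:
$$Y_j=\beta_j^TX_j+\Sigma^{1/2}z_j,\qquad j=1,\dots,n.$$
The $X_j\in\mathbb R^M$ are nonrandom, $M\ge2$ is fixed, the $z_j$ are independent $N(0,I_p)$ vectors, and $\Sigma$ is an unknown positive definite matrix. The target is the contrast $b_j=\beta_j^T\theta$ for a given $\theta\ne0$. After a linear change of predictors, $\theta$ is the first coordinate vector and
$$X_j=(x_j,w_j^T)^T,\qquad \mathbb EY_j=b_jx_j+\eta_j^Tw_j .$$
We call $\eta_j$ the nuisance coefficient. A *break* is an index $j$ with $\beta_j\ne\beta_{j+1}$.

Fix $\varepsilon\in(0,1/2)$. In both hypotheses below, $\Sigma$ is arbitrary and there are at most $s$ breaks.

- The null $\mathcal N(s)$: the contrast $b_j$ is constant.
- The alternative $\mathcal A(s,\rho)$: for some integer $\tau\in[\varepsilon n,(1-\varepsilon)n]$, the contrast is constant on $(\tau-\varepsilon n,\tau]$ and on $(\tau,\tau+\varepsilon n]$, and $\|\Sigma^{-1/2}(b_{\tau+1}-b_\tau)\|^2\ge\rho$.

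The sizes and spacing of the nuisance breaks are unrestricted.

Li (2026) scans a Wald statistic over adjacent segments when $p/n\to\gamma\in(0,1)$. That paper derives a Gaussian process limit under $\mathcal N(0)$, where nothing changes. It also gives the limiting power when $s$ is fixed and all jumps have squared size $O(n^{-1/2})$. We ask how far these conclusions can be extended in $s$, by any test.

Several other results are related. Liu, Gao and Samworth (2021) find minimax rates for one change in a high-dimensional mean, where there is no nuisance predictor. Li and Müller (2009) treat inference on stable parameters under local instability of the others, in fixed dimension. Diakonikolas et al. (2025) estimate a multivariate mean under mean-shift contamination.

The closest work is that of Canonne et al. (2023). For identity covariance, they determine up to logarithmic factors the complexity of mean testing with outliers chosen independently of the clean data. Our case $H=0$ is analogous, and its exponent $s^{3/2}$ corresponds to one of their terms. Their rate has a further term, active for $s\gg\sqrt n$ when $p\asymp n$, which does not occur here. We use two of their ideas: sparse shifts can cancel a mean, and the removal of outliers should preserve independence.

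We make three contributions. First, we prove a lower bound for all tests, in which randomly placed nuisance breaks cancel the contrast shift at many time scales. Second, we match it up to constants, including the logarithms, with unknown covariance and under the larger null $\mathcal N(s)$. Attributing a break to the contrast thus has the same rate as detecting it. Third, for homogeneous designs, we determine the order of $s$ up to which Li's local power can be retained exactly.

Section 2 constructs the tests, Section 3 states the results, and Section 4 applies them to four designs. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

Let $\mathbf Y=[Y_1,\dots,Y_n]$ and $x=(x_1,\dots,x_n)^T$. For $N$ a power of two, the *blocks of level $N$* are the sets $\{j:(i-1)n/N<j\le in/N\}$, $1\le i\le N$. They form the family $\mathcal D_N$. Let $N_\varepsilon$ be the smallest power of two with $N_\varepsilon\ge2/\varepsilon$, and call the blocks of that level *windows*. The information about the contrast in an interval $I$ is
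$$r(I)=\min_a\sum_{j\in I}(x_j-a^Tw_j)^2 .$$

**Motivation.** The Wald scan needs modification even for $s=3$. Let the first response have mean $a\,x_j1\{j\le n/2\}+\lambda1\{j=j_0\}$, where $w_{j_0}\ne0$ and observation $j_0$ has leverage less than one. The second term amounts to two nuisance breaks. Dividing this response by $\lambda$ leaves the scan unchanged. Hence, as $\lambda\to\infty$, the scan converges to a limit that does not depend on $a$.

One remedy is to estimate the contrast in short blocks and discard those that appear to contain a break. This selection can bias the statistic. We therefore base it only on components of the data orthogonal to the contrast being tested.

**Covariance estimation.** Choose a fine level $N_*$. In each $I\in\mathcal D_{N_*}$, take $|I|-M$ orthonormal vectors supported on $I$ and orthogonal to all predictors. Applying $\mathbf Y$ to them gives $n-MN_*$ independent *residual columns* with covariance $\Sigma$. At most $k=s\lceil n/N_*\rceil$ of them have nonzero mean. Set aside $N_*$ columns, and collect the other $m=n-(M+1)N_*$ in a matrix $R$.

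In the spirit of subset estimators of scatter (Rousseeuw, 1985), let $\hat S$ minimize
$$\lambda(S)=\max_{T\subset S,\ |T|=k}\big\|R_T^T(R_{S\setminus T}R_{S\setminus T}^T)^{-1}R_T\big\|$$
over sets $S$ of $m-k$ columns. Put $\hat\Sigma=n^{-1}R_{\hat S}R_{\hat S}^T$. Let $\hat\omega$ be the median of $z^T\hat\Sigma^{-1}z$ over the columns $z$ set aside, and define
$$q(v)=v^T\mathbf Y^T\hat\Sigma^{-1}\mathbf Yv-\hat\omega\|v\|^2 .$$

**Corrected contrasts.** The correction uses three objects:

- a subspace $\mathcal E\subset\mathbb R^n$ whose vectors are linear combinations of the predictors on each block of level $N_*$;
- a space of contrast vectors $\mathcal U\subset\mathcal E$;
- a finite family $\mathcal V$ of subspaces of $\mathcal E$, one for each configuration of breaks.

Write $\Pi_V$ for orthogonal projection onto $V$. Then $\mathbf Y\Pi_{\mathcal E}$ is independent of the residual columns. Let $\hat V$ minimize the lack of fit
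$$\Phi(V)=\max_{V'\in\mathcal V}\ \max\{q(v):\ v\in\mathcal U+V+V',\ v\perp\mathcal U+V,\ \|v\|\le1\}$$
over $V\in\mathcal V$. Ties are broken in a fixed order. For $u\in\mathcal U$, put
$$u_V=(I-\Pi_V)(I-\Pi_{\mathcal U}\Pi_V\Pi_{\mathcal U})^{-1}u. \tag{2.1}$$
Thus $u_V\perp V$ and $\Pi_{\mathcal U}u_V=u$. The corrected statistic is $q(u_{\hat V})$.

**Single-level contrasts.** Take $N\le N_*$ and a set $\mathcal G\subset\mathcal D_N$ of blocks with $r(I)>0$. Let $e_I$ be the unit vector along the residual of $x$ on $w$ within $I$. If $I$ contains no break and $b_I$ is the contrast there, then $\mathbb E\mathbf Ye_I=\sqrt{r(I)}\,b_I$. Put
$$\mathcal E=\operatorname{span}\{e_I:I\in\mathcal G\},\qquad y_E=\sum_{I\in\mathcal G,\ I\subset E}\sqrt{r(I)}\,e_I,\qquad y=y_{\{1,\dots,n\}}.$$
The family $\mathcal V$ consists of the spaces spanned by $y$ and at most $s$ of the $e_I$. For disjoint intervals $E,F$, let $u(E,F)$ be the unit vector along $y_E/\|y_E\|^2-y_F/\|y_F\|^2$. It is orthogonal to $y$.

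**The test.** For each pair of distinct windows, take $u=u(E,F)$ and $\mathcal U=\mathbb Ru$. Reject if the largest of the statistics $q(u_{\hat V})$ exceeds a threshold. Appendix D specifies $N_*$, $N$, $\mathcal G$ and the threshold. When $H=1/2$ we use the multilevel contrast of Appendix D.2 instead.

**Remark 2.1.** Every step is invariant under nonsingular linear transformations of the responses.

## 3. Asymptotic Theory

The results use the following conditions, for fixed $H\ge0$ and $c_X,C_X>0$.

**C1** *Dimension.* $p/n\to\gamma\in(0,1)$.

**C2** *Total information.* All $w_j$ are nonzero, and $\sum_{I\in\mathcal D_N}r(I)\le C_XnN^{-2H}$ at every level $N\ge2$. If $H>1/2$, it suffices that this hold for some nested system of interval partitions in which level 2 splits at $\lfloor n/2\rfloor$ and each block splits into at most two at the next level.

**C3** *Spread of information.* At every level $N_\varepsilon\le N\le c_Xn$, each window contains at least $c_XN$ blocks $I\in\mathcal D_N$ with
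$$c_XnN^{-1-2H}\le r(I)\le C_XnN^{-1-2H}. \tag{3.1}$$

**C4** *Nuisance leverage.* For every interval $P$ and vector $a$,
$$\max_{j\in P}(a^Tw_j)^2\le C_X|P|^{-1}\sum_{j\in P}(a^Tw_j)^2.$$

The exponent $H$ measures how well the nuisance predictors imitate $x$ over short periods. Condition C4 is needed only for $H=1/2$, and it holds when $w$ is an intercept.

With $L=\log(e\min\{s,n/s\})$, define
$$\rho^*=\frac{\sqrt p}{n}\,\Lambda_H,\qquad
\Lambda_H=\begin{cases}(s^3L)^H+n^{2H-1}(s^3L)^{1/2},&0\le H<1/2,\\[2pt] (s/L)^{3/2},&H=1/2,\\[2pt] s^{2H+1/2},&H>1/2.\end{cases}$$

### 3.1 The Minimax Separation

Let $\mathbb E_0$ denote expectation when $\beta_j\equiv0$ and $\Sigma=I_p$.

**Theorem 3.1.** *Assume C2. There is a constant $C$ such that, for all large $n$, all $p\ge1$, $1\le s\le n$ and $\rho>0$, every test $\phi$ satisfies*
$$\inf_{\mathcal A(s,\rho)}\mathbb E\phi\le\mathbb E_0\phi+C\rho/\rho^* .$$
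*The infimum may be restricted to alternatives with $\Sigma=I_p$ and $b_j=\delta1\{j\le n/2\}$, where $\|\delta\|^2=\rho$.*

**Theorem 3.2.** *Assume C1 and C3. If $H=1/2$, assume also C2 and C4. For each $\alpha\in(0,1)$ there are $c_0,C>0$ such that, for all large $n$ and all $1\le s\le c_0n$, the test $\phi$ of Section 2 satisfies*
$$\sup_{\mathcal N(s)}\mathbb E\phi\le\alpha,\qquad \inf_{\mathcal A(s,C\rho^*)}\mathbb E\phi\ge1-\alpha .$$

When both theorems apply, $\rho^*$ is the minimax separation rate. It is the same for the nulls $\mathcal N(0)$ and $\mathcal N(s)$, and for known and unknown $\Sigma$. For $H>0$, the rate $n^{-1/2}$ is attainable exactly when $s$ is bounded. For $H=0$, it is attainable exactly when $s^3\log n=O(n^2)$.

**Remark 3.1.** If the dates of the nuisance breaks are revealed, the worst-case rate is $\sqrt p\,s^{2H}/n$. For the lower bound, take $N_1=N_0$ in Appendix C. For the upper bound, take $N\asymp s$ in Appendix D.1, delete the affected blocks, and let $\mathcal V=\{\mathbb Ry\}$. For every $H>1/2$, unknown dates therefore cost a factor of order $\sqrt s$.

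### 3.2 Null Distribution and Local Power

For exact limits we use a further condition.

**C5** *Homogeneous design.* All $w_j$ are nonzero. There is a positive definite $Q$ such that, for every sequence of levels $N=o(n)$,
$$\frac1N\sum_{I\in\mathcal D_N}\Big\|\frac1{|I|}\sum_{j\in I}X_jX_j^T-Q\Big\|\to0 .$$

Let $\mathcal T$ be a fixed finite set of triples $0\le t_1<t_2<t_3\le1$, such as Li's discretized scanning set. Let $\varphi_t$ be the unit vector of $L^2[0,1]$ along $1_{(t_1,t_2]}/(t_2-t_1)-1_{(t_2,t_3]}/(t_3-t_2)$. Let $G$ be centered Gaussian with covariance $\langle\varphi_t,\varphi_{t'}\rangle^2$. Put $\sigma^2=1/(Q^{-1})_{11}$ and
$$d_n(t)=\sqrt{\frac{n(1-\gamma)}{2\gamma}}\ \sigma^2\,\frac{(t_2-t_1)(t_3-t_2)}{t_3-t_1}\,\big\|\Sigma^{-1/2}(\bar b_{t_1:t_2}-\bar b_{t_2:t_3})\big\|^2,$$
where $\bar b_{t_1:t_2}$ is the average of $b_j$ over $(nt_1,nt_2]$. Under C5, the limit process and the drift in Theorems 3.1–3.3 of Li (2026) reduce to $G$ and $d_n+o(1)$.

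We use the single-level contrasts $u_t=u((nt_1,nt_2],(nt_2,nt_3])$, with $\mathcal U$ their span and $N$, $\mathcal G$ as in Appendix E. Define
$$W(t)=(1-\gamma)^{3/2}\,q\big((u_t)_{\hat V}\big)/\sqrt{2p}.$$

**Theorem 3.3.** *Assume C1 and C5.*

*(a) Suppose $s^3\log n/n^2\to0$. Along every sequence of parameters with at most $s$ breaks and $\max_j\|\Sigma^{-1/2}(b_j-b_1)\|^2=O(n^{-1/2})$,*
$$\big(W(t)-d_n(t)\big)_{t\in\mathcal T}\xrightarrow{D}\big(G(t)\big)_{t\in\mathcal T}.$$
*In particular, this holds with $d_n=0$ along every sequence in $\mathcal N(s)$.*

*(b) Suppose $s^3\log n/n^2\to\infty$, and fix $K>0$. Consider the alternatives with at most $s$ breaks, $\Sigma=I_p$, $b_j=\delta1\{j\le n/2\}$ and $\|\delta\|^2=Kn^{-1/2}$. Any tests $\phi_n$ have worst-case power at most $\mathbb E_0\phi_n+o(1)$ over these alternatives.*

Part (a) places no bound on the nuisance jumps.

## 4. Examples of Designs

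The first and last rows below are the two simulation designs of Li (2026), with the contrast used there. The rates assume C1 and $s\le c_0n$.

| Tested predictor | Nuisance predictors | $H$ | Order of $\rho^*$ |
|---|---|---|---|
| independent $N(0,1)$ | independent $N(0,1)$ | $0$ | $n^{-1/2}+s^{3/2}L^{1/2}n^{-3/2}$ |
| Gaussian random walk divided by $\sqrt n$ | intercept | $1/2$ | $n^{-1/2}(s/L)^{3/2}$ |
| linear trend $j/n$ | intercept | $1$ | $n^{-1/2}s^{5/2}$ |
| linear trend $j/n$ | intercept and sinusoid of period $\lfloor n/5\rfloor$ | $2$ | $n^{-1/2}s^{9/2}$ |

*Random designs.* These are drawn independently of the errors and then held fixed. Given $w$, the variables $r(I)$ at one level are independent nonnegative Gaussian quadratic forms. Their means are $(|I|-M+1)_+$ in the first row and $(|I|^2-1)_+/(6n)$ in the second.

Such a form has variance at most twice its squared mean. It lies within a factor $K$ of its mean with probability $1-O(K^{-1/2})$. By Chebyshev's inequality, C2 or C3 fails at level $N$ with probability at most $\epsilon/N$, where $\epsilon$ is arbitrarily small for suitable $c_X,C_X$. Summing over levels, both conditions hold with probability as close to one as desired. The first design also satisfies C5 almost surely, by the strong law applied to blocks of fixed length.

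*Linear trend.* Here $r(I)=|I|(|I|^2-1)/(12n^2)$, which gives C2 and C3.

*Trend and sinusoid.* Consider a block with at least three points and small relative length $h$, on which the first two derivatives of the sinusoid are bounded away from zero. In rescaled time $t\in[0,1]$, the nuisance space is spanned by $1$ and $t+aht^2+O(h^2)$, with $|a|\asymp1$. Modulo this space, the trend is $-ah^2t^2+O(h^3)$, so $r(I)\asymp|I|h^4$. At the finitely many coarser levels, linear independence gives $r(I)\asymp n$. This proves C3.

For C2, let $d(t)$ be the distance from $t$ to the nearest extremum of the sinusoid. Split each half of $[0,1]$ into $N/2$ intervals of equal mass under $d(t)^{-1/2}dt$. An interval at distance $d$ from the extrema has length $h\le C(\sqrt d/N+N^{-2})$. By Taylor's formula, the nuisance predictors approximate the trend on it with uniform error at most $C\min(h,h^2/d)\le CN^{-2}$. Thus $\sum_Ir(I)\le CnN^{-4}$.

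## 5. Discussion

The two designs of Li (2026) have the same rate for fixed $s$, but they differ sharply as $s$ grows. Independent predictors tolerate almost $n^{2/3}$ nuisance breaks at no cost. For the structured design, the squared shift must grow like $s^{9/2}$.

The lower bound applies to any class of error laws containing the Gaussian law. The upper bounds use Gaussian independence and a known bound $s$. The tests require exhaustive search, and we do not claim that polynomial-time tests reach the same rates. The limiting power at $s^3\log n\asymp n^2$, and a version of Theorem 3.3(a) for the full scanning set, are not determined here.

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 246–262.

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

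Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica* 66, 47–78.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proc. UAI*, 311–319.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

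Li, Haoran (2026). Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462.

Li, Hong and Müller, U. K. (2009). Valid inference in partially unstable generalized method of moments models. *Rev. Econ. Stud.* 76, 343–365.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–81*, exposé 5.

Qu, Z. and Perron, P. (2007). Estimating and testing structural changes in multivariate regressions. *Econometrica* 75, 459–502.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications* B, 283–297.

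## Appendix A. Mathematical Notation

The constants $c,C>0$ may change between occurrences. They never depend on $n$, $s$, $\beta$ or $\Sigma$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle a,b\rangle_A=a^TAb$, with norm $\|\cdot\|_A$. We write $\lceil a\rceil_2$ for the smallest power of two that is at least $a$.

By Remark 2.1, we take $\Sigma=I_p$ when analyzing the tests. We put $A=\hat\Sigma^{-1}$ and $Z=\mathbf Y-\mathbb E\mathbf Y$.

Let $\Pi_N$ be the projection onto the vectors $(g_j^Tw_j)_j$ with $g$ constant on each block of level $N$. Following the multiwavelet construction of Alpert (1993), write
$$(\Pi_{2N}-\Pi_N)x=\sum_{I\in\mathcal D_N}c_I\psi_I .$$
Here $c_I\ge0$, $\psi_I$ is a unit vector supported on $I$, and terms with $c_I=0$ are omitted. The definition gives three facts.

1. The $\psi_I$ of all levels are orthonormal, and $\psi_I$ is orthogonal to the nuisance predictors on $I$.
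2. Each $\psi_I$ equals $(g_j^Tw_j)_j$, where $g$ vanishes outside $I$ and is constant on each of its two sub-blocks. So $g$ has at most three breaks.
3. If $I',I''$ are these sub-blocks, then $c_I^2=r(I)-r(I')-r(I'')$.

## Appendix B. Technical Lemmas

We use two standard inequalities, valid for $a>0$.

**(DS)** The singular values of a $p\times m$ standard Gaussian matrix, $p\le m$, lie within $\sqrt p+a$ of $\sqrt m$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(LM)** If $A\succeq0$ and $z\sim N(0,I)$, then $|z^TAz-\operatorname{tr}A|\le2\|A\|_F\sqrt a+2\|A\|a$ with probability at least $1-2e^{-a}$ (Laurent and Massart, 2000, Lemma 1).

**Lemma B.1.** *Let $A$ and $\Theta$ be nonrandom, with $C_0^{-1}I_p\preceq A\preceq C_0I_p$, and let $Z$ be a standard Gaussian matrix of the same size as $\Theta$. Let $\mathcal F$ be a subspace with $\max(1,\dim\mathcal F)\le D\le C_0p$. With probability at least $1-e^{-4D}$, all $v\in\mathcal F$ satisfy*
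$$\Big|\|(\Theta+Z)v\|_A^2-\|v\|^2\operatorname{tr}A-\|\Theta v\|_A^2\Big|\le\tfrac12\|\Theta v\|_A^2+C\sqrt{pD}\,\|v\|^2,$$
*where $C$ depends only on $C_0$.*

*Proof.* Apply (LM) on a $1/4$-net of the unit sphere of $\mathcal F$ with at most $9^D$ points. This bounds the quadratic form $\|Zv\|_A^2-\|v\|^2\operatorname{tr}A$ in absolute value by $C\sqrt{pD}\|v\|^2$. By (DS), $\|\Pi_{A\Theta\mathcal F}Z\Pi_{\mathcal F}\|\le C\sqrt D$. Hence $2|\langle\Theta v,Zv\rangle_A|\le\frac12\|\Theta v\|_A^2+CD\|v\|^2$. Finally, $D\le C\sqrt{pD}$. ∎

**Lemma B.2.** *Assume C1, $N_*\to\infty$, $m\ge(1+\gamma)n/2$ and $k\le c'N_*$, where $c'>0$ is small enough in terms of $\gamma$. The following hold uniformly over parameters with at most $s$ breaks.*

*(a) For a constant $C_0$, with probability tending to one,*
$$C_0^{-1}I\preceq A\preceq C_0I,\qquad|\hat\omega-\operatorname{tr}A|\le C_0\sqrt p. \tag{B.1}$$

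*(b) Suppose also that $m/n\to1$ and $k\log n=o(N_*)$. Then, for any nonrandom unit vectors $v$,*
$$\frac{\hat\omega-\operatorname{tr}A}{\sqrt p}\to0,\qquad \frac{\operatorname{tr}A^2}p\to\frac1{(1-\gamma)^3},\qquad v^TAv\to\frac1{1-\gamma}\quad\text{in probability}.$$

*Proof.* Write $R=\Gamma+\Xi$, where $\Xi$ is standard Gaussian and $\Gamma$ vanishes on a set $S_0$ of $m-k$ columns. Put $G_U=\Xi_U\Xi_U^T$.

(a) There are at most $\exp\{2k\log(en/2k)\}$ sets of size $m-2k$. For small $c'$, (DS) and a union bound show that, with probability tending to one,
$$cnI\preceq G_U\preceq CnI\quad\text{whenever }|U|\ge m-2k .$$
In that case $\lambda(\hat S)\le\lambda(S_0)\le C$. Choose $T\subset\hat S$ of size $k$ containing $\hat S\setminus S_0$, and put $U=\hat S\setminus T$. Then $R_U=\Xi_U$, and
$$G_U\preceq n\hat\Sigma=G_U+R_TR_T^T\preceq(1+\lambda(\hat S))\,G_U .$$
This bounds $A$ on both sides.

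Given $A$, each mean-zero column $z$ set aside satisfies $|z^TAz-\operatorname{tr}A|\le C\sqrt p$ with probability at least $0.9$, independently of the others. For $c'\le0.1$, more than half of all columns set aside do so with probability tending to one. This bounds the median.

(b) Given $A$ as in (B.1), the variable $(z^TAz-\operatorname{tr}A)/(2\operatorname{tr}A^2)^{1/2}$ is asymptotically standard normal. Only a vanishing fraction of the columns have nonzero mean, so the first limit follows.

The matrices $A$ and $n(\Xi\Xi^T)^{-1}$ have bounded norms and differ in rank by at most $3k$. The second limit is therefore the second inverse moment of the Marčenko–Pastur law. The same rank argument shows that the traces $\operatorname{tr}G_U^{-1}$, for $|U|=m-2k$, agree up to $o(1)$.

There are at most $n^{3k}$ disjoint pairs $(U,T)$ of sizes $m-2k$ and $k$. For each pair, condition on $\Xi_U$ and apply Lemma B.1 to $R_T$, with the matrix $nG_U^{-1}$ and $D=k\log n$. With probability tending to one, uniformly over pairs,
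$$c\|\Gamma_T\|^2/n-o(1)\le\|R_T^TG_U^{-1}R_T\|-\operatorname{tr}G_U^{-1}\le C\|\Gamma_T\|^2/n+o(1).$$
Since $\lambda(\hat S)\le\lambda(S_0)$, the pair chosen in (a) has $\|\Gamma_T\|^2=o_P(n)$.

Two further limits hold uniformly over pairs, by chi-square tail bounds. First, $\|\Xi_T^TG_U^{-1}v\|^2=O_P(k\log n/n^2)$. Second, $nv^TG_U^{-1}v\to(1-\gamma)^{-1}$, because $1/(v^TG_U^{-1}v)\sim\chi^2_{m-2k-p+1}$. The Woodbury identity now gives
$$0\le nv^TG_U^{-1}v-v^TAv\le n\|R_T^TG_U^{-1}v\|^2=o_P(1).\qquad∎$$

**Lemma B.3.** *Condition on the residual columns, and assume (B.1). Suppose that, for all $V,V'\in\mathcal V$,*
$$\|\Pi_{V+V'}\Pi_{\mathcal U}\|^2\le\ell\le\tfrac12,\qquad \max\{\dim(\mathcal U+V+V'),\log|\mathcal V|\}\le D\le C_0p .$$
*Suppose that $\Theta=(\mathbb E\mathbf Y)\Pi_{\mathcal E}$ equals $\Theta_0+\Theta_1$, where the rows of $\Theta_0$ lie in some $V_0\in\mathcal V$. Fix a unit vector $u\in\mathcal U$ and put $\mu=\Theta u_{\hat V}$. For each $\alpha\in(0,1)$ there is $C=C(C_0,\alpha)$ such that, with probability at least $1-\alpha$,*
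$$\|\mu-\Theta_1u\|^2\le C\ell\big(\|\Theta_1\|^2+\sqrt{pD}\big), \tag{B.2}$$
$$\big|q(u_{\hat V})-(\|Zu\|_A^2-\hat\omega)-\|\mu\|_A^2\big|\le C\big\{\ell\sqrt{pD}+\sqrt{\ell p}+(1+\sqrt{\ell D})\|\mu\|\big\}. \tag{B.3}$$

*Proof.* Let $V$ be a member of $\mathcal V$ or a sum of two members. In (2.1), the vector $u'=(I-\Pi_{\mathcal U}\Pi_V\Pi_{\mathcal U})^{-1}u$ lies in $\mathcal U$ and has norm at most 2. Also $u_V-u=-(I-\Pi_{\mathcal U})\Pi_Vu'$. Therefore
$$u_V-u\perp\mathcal U,\qquad\|u_V-u\|^2\le4\ell .$$

Apply Lemma B.1 on all the spaces $\mathcal U+V+V'$, both with mean $\Theta$ and with mean zero. There are at most $e^{2D}$ such spaces. After enlarging $D$ by a factor depending on $\alpha$, all the bounds hold with probability at least $1-\alpha/3$. On these spaces,
$$\big|q(v)-\|\Theta v\|_A^2\big|\le\tfrac12\|\Theta v\|_A^2+C\sqrt{pD}\,\|v\|^2. \tag{B.4}$$
If $v\perp V_0$, then $\Theta v=\Theta_1v$. Hence $\Phi(\hat V)\le\Phi(V_0)\le C(\|\Theta_1\|^2+\sqrt{pD})$.

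Put $V^+=\hat V+V_0$ and $v=u_{\hat V}-u_{V^+}$. This vector lies in $\mathcal U+V^+$, is orthogonal to $\mathcal U+\hat V$, and has $\|v\|^2\le16\ell$. So $q(v)\le16\ell\,\Phi(\hat V)$, and (B.4) gives
$$\|\Theta v\|^2\le C\ell\big(\|\Theta_1\|^2+\sqrt{pD}\big).$$
Since $\Theta_0u_{V^+}=0$, we have $\mu-\Theta_1u=\Theta v+\Theta_1(u_{V^+}-u)$. This proves (B.2).

Now put $a=u_{\hat V}-u$. The quantity inside the absolute value in (B.3) equals
$$\big(\|Za\|_A^2-\hat\omega\|a\|^2\big)+2\langle\mu,Za\rangle_A+2\langle Zu,\mu+Za\rangle_A .$$
The mean-zero case of Lemma B.1 bounds the first term by $C\ell\sqrt{pD}$. It also gives $\|Za\|^2\le C\ell p$.

For each fixed $V$, the variable $\langle\Theta u_V,Z(u_V-u)\rangle_A$ is centered normal with variance at most $C\ell\|\Theta u_V\|^2$. A union bound over $\mathcal V$ bounds the second term by $C\sqrt{\ell D}\|\mu\|$, with probability at least $1-\alpha/3$.

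Finally, $\hat V$, $\mu$ and $Za$ are functions of $Z(\Pi_{\mathcal E}-\Pi_{\mathcal U})$, which is independent of $Zu$. So the third term is conditionally centered normal. It is bounded by $C(\|\mu\|+\sqrt{\ell p})$ with probability at least $1-\alpha/3$, without a union bound. ∎

The next lemma is a stratified form of Maurey's sampling argument (Pisier, 1981). Its logarithmic gain is of the kind found by Kearns and Saul (1998).

**Lemma B.4.** *Let $f\in[0,\infty)^N$ satisfy $\|f\|^2\le B$, and let $1\le m\le N$ be an integer. There is a random vector $\hat f$, supported on at most $2m$ points of the support of $f$, such that for an independent copy $\hat f'$ and all real $\lambda$,*
$$\log\mathbb E\exp\big(\lambda\langle f-\hat f,f-\hat f'\rangle\big)\le\frac{256\,\lambda^2N^2B^2}{m^3\log(eN/m)} .$$

*Proof.* Put $h=\sqrt{NB}/m$, so that $\|f\|_1\le mh$. Make each entry larger than $h$ a group by itself. Divide the other positive entries greedily into groups with sums at most $2h$, all but one having sum at least $h$. There are at most $m+1\le2m$ groups.

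Independently in each group $g$, with sum $a_g$, select one index $i$ with probability $f_i/a_g$ and set $\hat f_i=a_g$. Set all other entries to zero. Then $\mathbb E\hat f=f$, and $\hat f=f$ on single-entry groups.

The inner product is a sum $\zeta=\sum_g\zeta_g$ of independent centered terms with $|\zeta_g|\le b:=8h^2$. The covariance matrix of $\hat f$ on $g$ is at most $a_g\operatorname{diag}(f_i)_{i\in g}$, and $\mathbb E\zeta_g^2$ is its squared Frobenius norm. Hence
$$\sum_g\mathbb E\zeta_g^2\le4h^2B\le mb^2e^{1-l},\qquad l=\log(eN/m).$$
If $|\lambda|b\le l/2$, the inequality $e^t\le1+t+t^2e^{|t|}/2$ gives
$$\log\mathbb Ee^{\lambda\zeta}\le\tfrac12\lambda^2mb^2e^{1-l/2}\le\lambda^2mb^2/l .$$
Otherwise $\lambda\zeta\le2m|\lambda|b\le4\lambda^2mb^2/l$. Since $mb^2=64N^2B^2/m^3$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 Construction of the prior

Let $\xi_j=x_j1\{j\le n/2\}$. Take levels $2\le N_0\le N_1=2^JN_0$. At each level $N=2^iN_0$, $0\le i<J$, apply Lemma B.4 to the coefficients $c_I$ of the blocks in the first half of the sample. By C2 we may take $B=C_XnN^{-2H}$. Use a budget $m_i\le N$, and randomize independently across levels. Define
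$$v=\xi-\Pi_{N_0}\xi-\sum_I\hat c_I\psi_I=(\xi-\Pi_{N_1}\xi)+\sum_I(c_I-\hat c_I)\psi_I .$$

Let $\delta$ be independent of $v$ and uniform on $\{\pm\sqrt{\rho/p}\}^p$. Set $\mathbb E\mathbf Y=\delta v^T$ and $\Sigma=I_p$. By the first expression for $v$, this is a regression with $b_j=\delta1\{j\le n/2\}$. It belongs to $\mathcal A(s,\rho)$ provided that
$$N_0-1+6\sum_im_i\le s. \tag{C.1}$$

### C.2 The second moment

We use the sub-Gaussian form of the second moment method, as in Perry et al. (2018). Let $(\delta',v')$ be an independent copy. The $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\exp\big(\langle\delta,\delta'\rangle\langle v,v'\rangle\big)\le\mathbb E\exp\Big(\frac{\rho^2\langle v,v'\rangle^2}{2p}\Big).$$
By the second expression for $v$ and Lemma B.4, $\langle v,v'\rangle$ has sub-Gaussian norm at most $C\Omega$, where
$$\Omega^2=\|\xi-\Pi_{N_1}\xi\|^4+n^2\sum_{i<J}\frac{(2^iN_0)^{2-4H}}{m_i^3\log(e2^iN_0/m_i)} .$$
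Thus $\chi^2\le C\rho^2\Omega^2/p$ whenever $\rho\Omega/\sqrt p$ is below a small constant. In all cases, the total variation distance is at most $C\rho\Omega/\sqrt p$. It remains to achieve $\Omega\le Cn/\Lambda_H$ subject to (C.1).

### C.3 Allocation of the breaks

If $s$ is below a fixed constant, take $N_0=N_1=2$. Then $\Omega\le Cn$ and $\Lambda_H\le C$.

Otherwise take $N_0\in(s/4,s/2]$ and put $\bar N=(s^3L)^{1/2}$. Let
$$N_1=\lceil\min(n,\bar N)\rceil_2\ \text{ if }H\le\tfrac12,\qquad N_1=\lceil s^{3/2}\rceil_2\ \text{ if }H>\tfrac12 .$$
Then $1\le J\le C\log s$, and $J\asymp L$ in the first case.

For a probability vector $(\pi_i)_{i<J}$, put $m_i=\lceil s\pi_i/24\rceil$. For large $s$ we have $\sum_im_i\le s/12$. This gives (C.1) and $m_i\le N_0$. Therefore
$$\Omega^2\le\|\xi-\Pi_{N_1}\xi\|^4+Cn^2s^{-1-4H}\sum_{i<J}\frac{2^{(2-4H)i}}{\pi_i^3(1+i)} .$$
By C2, the first term is at most $Cn^2N_1^{-4H}$. For $H\le1/2$ it vanishes if $N_1\ge n$, because the blocks then have at most one point and $w_j\ne0$.

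*Case $H>1/2$.* Take $\pi_i\propto(1+i)^{-2}$. The sum is bounded. Since $6H\ge1+4H$, we get $\Omega^2\le Cn^2s^{-1-4H}$.

*Case $H=1/2$.* Take $\pi_i\propto(1+i)^{-1/4}$. The sum is at most $CJ^3$, so $\Omega^2\le Cn^2(L/s)^3$.

*Case $H<1/2$.* Take $\pi_i\propto(J-i)^{-2}$. Since $(1+i)(J-i)\ge J$, the sum is at most $C2^{(2-4H)J}/J$. The second term is thus at most $Cn^2N_1^{2-4H}/\bar N^2$. If $\bar N\le n$, then $\Omega\le Cn\bar N^{-2H}$ and $\Lambda_H\le2\bar N^{2H}$. If $\bar N>n$, then $\Omega\le Cn^{2-2H}/\bar N$ and $\Lambda_H\le2n^{2H-1}\bar N$.

In each case $\Omega\le Cn/\Lambda_H$. ∎

## Appendix D. Proof of Theorem 3.2

Let $N_*$ be the largest power of two not exceeding $n\min\{c_X,(1-\gamma)/(2M+2)\}$. Then $k\le Cs$, so Lemma B.2(a) applies when $c_0$ is small.

Suppose that Lemma B.3 applies, and put $\Delta=\sqrt p\,(1+\ell\sqrt D)$. By (LM), $|\|Zu\|_A^2-\hat\omega|\le C\sqrt p$ with any prescribed probability. Since $\ell D\le C\Delta$, (B.3) gives
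$$c\|\mu\|^2-C\Delta\le q(u_{\hat V})\le C\|\mu\|^2+C\Delta .$$
Combine this with (B.2). With any prescribed probability, and for suitable constants,
$$q(u_{\hat V})\le C_1\Delta\quad\text{if }\Theta_1=0, \tag{D.1}$$
$$q(u_{\hat V})\ge c\|\Theta_1u\|^2-C\Delta\quad\text{if }\ell\|\Theta_1\|^2\le c_1\|\Theta_1u\|^2. \tag{D.2}$$

We use the threshold $C_1\Delta$. In both constructions below, $\Theta_1=0$ under $\mathcal N(s)$ for every pair of windows. The number of pairs is bounded, so (D.1) gives the level.

Under $\mathcal A(s,\rho)$, there are windows $E\subset(\tau-\varepsilon n,\tau]$ and $F\subset(\tau,\tau+\varepsilon n]$. The contrast is constant on each, and the difference $\delta$ of its two values has $\|\delta\|^2\ge\rho$. We apply (D.2) to this pair.

### D.1 The case $H\ne1/2$

Let $Ks\le N\le N_*$, where $K\ge N_\varepsilon$ is a large constant. Let $\mathcal G$ consist of the blocks in $E\cup F$ that satisfy (3.1). In the basis $(e_I)$, the coordinates of $y$ are comparable to one another, and those of $u$ are $O(N^{-1/2})$.

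A sum $V+V'$ is spanned by $y$ and by the $e_I$ in a set $S$ of at most $2s$ blocks. Write $u_S$ and $y_S$ for restrictions to these coordinates. Since $u\perp y$,
$$\|\Pi_{V+V'}u\|^2=\|u_S\|^2+\frac{\langle u_S,y_S\rangle^2}{\|y-y_S\|^2}\le\frac{Cs}N. \tag{D.3}$$
We may therefore take $\ell=Cs/N$ and $D=Cs\log(eN/s)\le Cn$.

Let $V_0$ correspond to the blocks containing a break. The rows of $\Theta-\delta y_E^T$ lie in $V_0$. Also, $y_E$ equals $\kappa u$ plus a multiple of $y$, where
$$\kappa^2=\|y_E\|^2\|y_F\|^2/\|y\|^2\ge cnN^{-2H}.$$
So we may take $\Theta_1=\kappa\delta u^T$. For large $K$ we have $\ell\le\min(c_1,1/2)$. By (D.2), the test has the required power if
$$\rho\ge C\frac{\sqrt p}n\,N^{2H}\Big(1+\frac{s^{3/2}\sqrt{\log(eN/s)}}N\Big).$$

For $H>1/2$, take $N=\lceil Ks\rceil_2$. For $H<1/2$, take $N=\min\{N_*,\lceil K(s^3L)^{1/2}\rceil_2\}$, so that $\log(eN/s)\le CL$. Both choices are admissible for small $c_0$, and both make the right side at most $C\rho^*$.

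### D.2 The case $H=1/2$

Put $K=\max(N_\varepsilon,16/c_X)$ and
$$N_0=\lceil Ks\rceil_2,\qquad N_1=\min\{N_*,\lceil K'\sqrt s\,N_0\rceil_2\}=2^JN_0 .$$
By taking $K'$ large and then $c_0$ small, we can make $J$ exceed any given constant. We also have $J\ge cL$ and $N_1\le Cs^{3/2}$. The constants in Steps 1–3 do not depend on $K'$. Sums of $c_I$ or $\psi_I$ run over the levels $N_0\le N<N_1$.

*Step 1: the spaces.* Let $\mathcal E$ consist of the vectors in the range of $\Pi_{N_1}$ supported on $E\cup F$. Put
$$y_E=\sum_{I\subset E}c_I\psi_I,\qquad y_F=\sum_{I\subset F}c_I\psi_I,\qquad y=y_E+y_F .$$
By C2, $\|y\|^2\le C_Xn/N_0$.

For a set $S$ of block boundaries of level $N_1$, let $V_S^\circ$ consist of the vectors $(g_j^Tw_j)_j$ supported on $E\cup F$ for which $g$ breaks only in $S$ or at boundaries of level $N_0$. Put $V_S=V_S^\circ+\mathbb Ry$ and $\mathcal V=\{V_S:|S|\le2s\}$. We may take $D=CsJ\le Cn$.

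Let $S$ consist of the boundaries of the level-$N_1$ blocks that contain a break. Then the rows of $\Theta-\delta y_E^T$ lie in $V_S$. So we may take $\Theta_1=\delta y_E^T$.

*Step 2: the contrast.* Fix an integer $i_0\ge1$ with $2^{i_0}\ge4C_X/c_X^2$, and assume $J\ge i_0$. For $N_0\le N\le2^{-i_0}N_1$, call $I\in\mathcal D_N$ *active* if the squared coefficients inside $I$ at levels $N,\dots,2^{i_0-1}N$ sum to at least $c_Xn/(2N^2)$.

That sum equals $r(I)-\sum_{I'}r(I')$, where $I'$ runs over the sub-blocks of level $2^{i_0}N$. By C2, the subtracted term exceeds $c_Xn/(2N^2)$ for at most $c_XN/2$ blocks. By C3, each window therefore has at least $c_XN/2$ active blocks.

Using the levels $N=N_0,2^{i_0}N_0,2^{2i_0}N_0,\dots$, we obtain
$$\nu_E:=\sum_{I\subset E}c_I\ge cJ\sqrt n .$$
Using $N=2^{-i_0}N_1$, we see that between $cN_1$ and $N_1$ of the coefficients in $E$ are nonzero. The same statements hold for $F$.

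Let $u$ be the unit vector along $\nu_E^{-1}\sum_{I\subset E}\psi_I-\nu_F^{-1}\sum_{I\subset F}\psi_I$. Before normalization its squared norm has order $N_1/\min(\nu_E,\nu_F)^2$. Hence
$$u\perp y,\qquad|\langle u,\psi_I\rangle|\le CN_1^{-1/2},\qquad\langle u,y_E\rangle^2\ge cJ^2n/N_1. \tag{D.4}$$

*Step 3: the value of $\ell$.* A sum of two members of $\mathcal V$ lies in some $V_S$ with $|S|\le4s$. The space $V_S^\circ$ is an orthogonal sum of the nuisance spans on at most $N_0+4s$ intervals.

Let $f$ be a unit vector in the span on one such interval $P$. Then $\langle f,\psi_I\rangle=0$ if $I\subset P$ or $I\cap P=\emptyset$. This leaves at most two blocks per level, and for these C4 gives
$$|\langle f,\psi_I\rangle|\le C\,\frac{\min(|I|,|P|)}{\sqrt{|I||P|}} .$$
Since $|I|\asymp n/N$, the sum of these bounds over levels is bounded by a constant. Thus $|\langle f,u\rangle|\le CN_1^{-1/2}$, and $\|\Pi_{V_S^\circ}u\|^2\le Cs/N_1$.

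Put $y^\perp=y-\Pi_{V_S^\circ}y$. At least $c_XN_0/2-4s\ge c_XN_0/4$ active blocks of level $N_0$ in $E$ are not split by $S$. All $\psi_I$ inside them are orthogonal to $V_S^\circ$. Hence $\|y^\perp\|^2\ge cn/N_0\ge c\|y\|^2$. Since $u\perp y$,
$$\|\Pi_{V_S}u\|^2=\|\Pi_{V_S^\circ}u\|^2+\frac{\langle\Pi_{V_S^\circ}u,y\rangle^2}{\|y^\perp\|^2}\le\frac{Cs}{N_1}=:\ell .$$

*Step 4: conclusion.* We have $\ell\le C2^{-J}$. By (D.4),
$$\ell\|y_E\|^2\le Cn/N_1\le CJ^{-2}\langle u,y_E\rangle^2 .$$
For large $J$, Lemma B.3 and (D.2) therefore apply. The test has the required power if
$$\rho\ge C\,\frac{N_1}{J^2n}\,\sqrt p\,\Big(1+\frac{s\sqrt{sJ}}{N_1}\Big).$$
The right side is at most $C\sqrt p\,(s/L)^{3/2}/n=C\rho^*$. ∎

## Appendix E. Proof of Theorem 3.3

(a) Choose $N=N_*$ with
$$n/\log n\le N=o(n),\qquad s^{3/2}\sqrt{\log n}=o(N).$$
Then $k\le2s\log n$, so both parts of Lemma B.2 apply.

Let $\mathcal G$ consist of the blocks with $\sigma^2/2\le Nr(I)/n\le2\sigma^2$ that are not split by any point $nt_i$, $t\in\mathcal T$. By C5, $Nr(I)/n\to\sigma^2$ uniformly outside a set of $o(N)$ blocks. Hence
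$$\|y_{(nt_1,nt_2]}\|^2/n\to\sigma^2(t_2-t_1),\qquad\langle u_t,u_{t'}\rangle\to\langle\varphi_t,\varphi_{t'}\rangle .$$

The points $nt_i$ cut the sample into a bounded number of intervals $P$. The space $\mathcal U$ is orthogonal to $y$ and lies in the span of the vectors $y_P$. These have disjoint supports, each with of order $N$ comparable coordinates. So every unit vector in $\mathcal U$ has coordinates $O(N^{-1/2})$, and (D.3) applies to it. We may take $\ell=Cs/N$ and $D=Cs\log n$, and then $\ell\sqrt D\to0$.

Let $\Theta_1=\sum_I\sqrt{r(I)}\,(b_I-b_1)e_I^T$, summed over the blocks of $\mathcal G$ without a break. The rows of $\Theta-\Theta_1$ lie in a member of $\mathcal V$, and $\|\Theta_1\|^2=O(\sqrt n)$. Lemmas B.2 and B.3 give
$$q\big((u_t)_{\hat V}\big)=\|Zu_t\|_A^2-\operatorname{tr}A+\frac{\|\Theta_1u_t\|^2}{1-\gamma}+o_P(\sqrt p). \tag{E.1}$$

The weights $r(I)$ are asymptotically uniform, and only $o(N)$ blocks are omitted. Therefore
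$$\|\Theta_1u_t\|^2=n\sigma^2\,\frac{(t_2-t_1)(t_3-t_2)}{t_3-t_1}\,\|\bar b_{t_1:t_2}-\bar b_{t_2:t_3}\|^2+o(\sqrt n).$$
After multiplication by $(1-\gamma)^{3/2}/\sqrt{2p}$, the signal term in (E.1) becomes $d_n(t)+o(1)$.

Condition on $A$, which is independent of $Z\Pi_{\mathcal U}$, and let $a_1,\dots,a_p$ be its eigenvalues. Jointly in $t$, the variables $\|Zu_t\|_A^2-\operatorname{tr}A$ have the law of $\sum_ia_i\{(\zeta_i^Tu_t)^2-1\}$, where the $\zeta_i$ are independent standard Gaussian vectors. Their covariances are $2\operatorname{tr}A^2\,\langle u_t,u_{t'}\rangle^2$. The $a_i$ are bounded, and $\operatorname{tr}A^2/p\to(1-\gamma)^{-3}$. Lyapunov's theorem and the Cramér–Wold device complete the proof of (a).

(b) Condition C5 gives $\|x\|^2=O(n)$, so C2 holds with $H=0$. Decreasing $s$ only shrinks the set of alternatives, so we may assume $s\le n^{3/4}$ while keeping $s^3\log n/n^2\to\infty$. Then $L\asymp\log n$, and
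$$\sqrt n\,\rho^*\ge c\,(s^3\log n)^{1/2}/n\to\infty .$$
Apply Theorem 3.1 with $\rho=Kn^{-1/2}$. ∎
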